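# The Cost of Not Listening in Decentralized Event-Triggered Control of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case number of transmissions needed for stabilization when $n\ge2$ sensors each measure one state, feed a given controller through zero-order holds, and receive no messages. The closed loop may contain an unknown input. It is assumed to grow with degree at most $1+p$, where $p\ge1$, and to have an ISS Lyapunov function with linear gain whose decrease dominates the length of the trajectory. For a region of attraction of radius $R$ and deterministic triggers with a common clock, the optimal number of transmissions, beyond a constant rate, has order
$$\big(R^{pU_{n-1}}\ln R\big)^{1/U_n},\qquad U_0=0,\quad U_1=1,\quad U_{j+1}=(p+2)U_j-U_{j-1}.$$
For quadratic growth this is $(R\ln R)^{1/3}$, $(R^3\ln R)^{1/8}$ and $(R^8\ln R)^{1/21}$ with two, three and four sensors. The lower bound holds on one explicit plant for all such triggers. If the controller may broadcast to the sensors, $O(\ln R)$ messages suffice. For $n\ge3$, the optimal order is also found for every fixed number of broadcasts.

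## I. Introduction

Event-triggered control saves communication by letting the measured data decide when to transmit [2]. When the sensors are distributed, each must decide from a part of the state. The controller can help by sending messages to the sensors, but this requires a receiver at every node.

Tallapragada and Chopra [1] showed that semi-global asymptotic stabilization needs no receivers. Their sensors combine a local relative threshold with a timer. They also proposed a variant in which the controller updates the trigger parameters, and observed far fewer transmissions in simulation. They left open both a proof of such an improvement and the quantification of the listening effort.

This paper treats these questions for the best possible schemes in each architecture. We consider uncertain systems of polynomial growth that satisfy a strengthened input-to-state stability (ISS) inequality, with deterministic triggers, a fixed feedback law and zero-order holds.

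- Theorem 1 constructs transmit-only triggers, using a common clock, that attain the order stated in the abstract.
- Theorem 2 gives a plant on which no transmit-only triggers do better, even if they only have to keep the solution from escaping for one unit of time. On this plant the transmit-only trigger of [1] can make order $R^p$ transmissions, while the optimal exponent is below $p/(p+1)$.
- Theorem 3 shows that listening reduces the count to $O(\ln R)$. For $n\ge3$, a budget of $N$ transmissions and a fixed number of broadcasts, each broadcast multiplies the attainable radius by a factor of order $N$.

In the literature, Mazo and Tabuada [3] let the controller poll the sensors, and Mazo and Cao [4] let it shrink their thresholds. Our schemes with broadcasts use both ideas. Local triggers with mixed thresholds and with internal dynamics appear in [5] and [6]. These are sufficient conditions for stability, and the negative results of Borgers and Heemels [7] concern particular triggers. Limitations for broader classes of schemes are known for linear plants, with delays [8], with an $\ell_2$-gain requirement [9], and for the bit rates of several encoders [10]. The closest separation between one-way and two-way communication that we know is in distributed count tracking, where Huang, Yi and Zhang [11] prove a gap of the square root of the number of sites. We know of no earlier matching bounds for the architecture of [1].

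Section II formulates the problem. Section III designs the triggers and Section IV proves the lower bound. Section V adds broadcasts, Section VI gives examples, and Section VII concludes.

## II. Problem Setup

Consider the system
$$\dot x=f(x,u,d),\qquad u=k(x+x_e),\qquad x\in\mathbb R^n,\quad n\ge2, \tag{1}$$
with $f$ and $k$ locally Lipschitz. The unknown input $d$ is measurable, locally bounded, and takes values in a given set $\Delta$. The model of [1] is the case in which $\Delta$ is a point.

Sensor $i$ measures $x_i$, and the controller holds its last transmitted value $x_{i,s}$. The errors are $x_{i,e}=x_{i,s}-x_i$, so $u=k(x_s)$. Every sensor transmits at $t=0$. The total number of transmissions in $(0,t]$ is $\mathcal N(t)$. A solution *exists* on a compact interval if it neither escapes nor has infinitely many transmissions there.

A *one-way scheme* gives each sensor a deterministic rule for an increasing sequence of transmission instants. Whether a given transmission of sensor $i$ has occurred by time $t$ depends only on $x_i$ on $[0,t]$. The rules may use unlimited memory, a common clock, the model and the desired region of attraction.

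In a *scheme with $D$ broadcasts*, the controller may also send at most $D$ messages to all the sensors. Their times and contents are deterministic causal functions of the data it has received, and the sensors' rules may depend on them. Communication has no delay.

The problem is to minimize the worst-case number of transmissions as the region of attraction grows.

Throughout, $|\cdot|$ is the maximum norm and $\ell(s,t)=\int_s^t|\dot x|$. The constants in $O(\cdot)$ and $\asymp$ may depend on $n$, on a fixed $D$, and on the constants in the assumptions below.

## III. Decentralized Event-Triggering with Transmit-Only Sensors

We make two assumptions. The differential inequalities are to hold almost everywhere along every solution.

**(A1)** There are a locally Lipschitz function $V$ with $c_1|x|\le V(x)\le c_2|x|$, where $c_1>0$, and constants $\alpha>0$ and $0<\kappa\le1\le\gamma$, such that
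$$\dot V\le-\alpha V-\kappa|\dot x|\quad\text{if}\quad\gamma|x_e|\le V.$$

**(A2)** There are $L\geq 1$ and $p\ge1$ such that $|\dot x|\le L(W+W^{1+p})$, where $W=\max\{V,\gamma|x_e|\}$.

The desired region of attraction is $S(R)=\{x:V(x)\le R\}$.

*Remark 1.* The linear gain, the polynomial growth and the term $\kappa|\dot x|$ are not assumed in [1]. They hold, with $V=\sqrt{x^TPx}$, for every stable linear loop. By homogeneity they also hold when the closed loop is the sum of a linear part and a homogeneous part of degree $1+p$ in $(x,x_e)$, provided the two parts share a strict quadratic Lyapunov function at $x_e=0$.

Let $U_0=0$, $U_1=1$ and $U_{j+1}=(p+2)U_j-U_{j-1}$, and define
$$\Phi_D(R)=\big(R^{pU_{n-1}}\ln R\big)^{1/(U_n+DpU_{n-1})},\qquad \Psi(N)=\Big(\frac{N^{U_n}}{\ln N}\Big)^{1/(pU_{n-1})}.$$
For large arguments, $N\asymp\Phi_D(R)$ is equivalent to $R\asymp N^D\Psi(N)$. The upper and lower bounds both use the following scales.

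**Lemma 1.** For every sufficiently large $N$ there are numbers $v_j,\mu_j>1$, $1\le j\le n$, with
$$\mu_1=\ln N,\qquad \mu_n=N,\qquad \mu_{j+1}=\mu_jv_j^p,\qquad v_{j+1}=\mu_{j+1}v_j .$$
They satisfy $\ln v_1\asymp\ln N$ and $N^{1/p}v_n=\Psi(N)$. In particular, $\Psi(N)^p\ge N^2$.

*Proof.* The recursions express $\ln\mu_n$ as a linear combination of $\ln\mu_1$ and $\ln v_1$ with positive constant coefficients. This determines $v_1$ and gives $\ln v_1\asymp\ln N$. Substitution shows that $\mu_j^{U_j-U_{j-1}}v_j^{-pU_{j-1}}$ does not depend on $j$. Equating its values at $j=1$ and $j=n$ gives the formula for $\Psi$. The last claim follows from $v_n\ge N$. ∎

### A. Event-Triggering with Arbitrary Thresholds

Given $R$ and an integer $N$, put
$$G=4\gamma,\quad g=\frac G\kappa,\quad c=\frac1{2L(2G)^{1+p}},\quad h=\frac1N,\quad a_0=(cN)^{1/p},\quad T=\frac h{\lceil4LGhR^p\rceil}.$$
Suppose that $1\le a_0\le R/G$ and $x(0)\in S(R)$.

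Multiples of $T$ are *grid times* and multiples of $h$ are *ticks*. Every sensor transmits at every tick. At any other grid time, sensor $i$ transmits if
$$|x_{i,e}|\ge\eta_i\quad\text{and}\quad\tau_i|x_{i,e}|^p\ge c, \tag{2}$$
where $\tau_i$ is the time since its last transmission. These transmissions are called *events*.

A *step* is the interval between consecutive transmissions of one sensor. The threshold $\eta_i\in[0,R/G]$ is constant during a step. The *peak* $\delta$ of a step is the largest error of that sensor at its grid times, including the last one before the reset. The peak is at most the length of the trajectory during the step.

*Remark 2.* Combining a threshold with a timer is the idea of [1]. In (2) the timer scales with the error, as inter-event times scale with the state in homogeneous systems [12]. Checking the trigger on a grid is as in [13].

At a grid time $t$, after any transmissions, let $b(t)$ be the largest of $a_0$ and those $|x_{i,e}(t)|$ that are below $\eta_i$. Define the *reserve* $B$ by
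$$B(0)=R,\qquad B(t+T)=\max\{B(t)-\kappa\ell(t,t+T),\ Gb(t+T)\}.$$
Then $Ga_0\le B\le R$. If $b\le a$ on $(s,t]$, then
$$B(s)-\kappa\ell(s,t)\le B(t)\le\max\{B(s)-\kappa\ell(s,t),\ Ga\}. \tag{3}$$

**Lemma 2.** Assume (A1) and (A2). At every grid time $t$, we have $V\le B(t)$ and $G|x_e|\le B(t)$. On $[t,t+T]$,
$$V\le B(t),\qquad\gamma|x_e|\le B(t)/2,\qquad|\dot x|\le2LB(t)^{1+p}. \tag{4}$$

*Proof.* The first claim holds at $0$. Suppose it holds at $t$, and let $t'=t+T$. As long as $\ell(t,\cdot)\le B(t)/G$, we have $\gamma|x_e|\le B(t)/2$, and (A1) and (A2) give the rest of (4). Since $2LTB(t)^{1+p}\le B(t)/(2G)$, this lasts until $t'$, and
$$B(t')\ge B(t)-\kappa\ell(t,t')\ge\tfrac78B(t).$$
Assumption (A1) applies whenever $V\ge B(t)/2$. Hence $V(x(t'))\le B(t)-\kappa\ell(t,t')\le B(t')$.

Suppose that an error $E=|x_{i,e}(t')|$ with $GE>B(t')$ remains after the transmissions at $t'$. Then $E\ge\eta_i$ by the definition of $b$, so $\tau_iE^p<c$. Let $s$ be the last grid time with $\ell(s,t')\ge E$. Then $t'-s\le\tau_i$. By (3), $B\le(G+1)E$ on $(s,t']$, so $B\le\frac87(G+1)E\le2GE$ on $[s,t']$. Now (4) gives
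$$E\le2L\tau_i(2GE)^{1+p}=E\,\tau_iE^p/c<E,$$
a contradiction. ∎

**Lemma 3.** Assume (A1) and (A2). Let $s<t$ be grid times with $B(s)\le Ga$ and $b\le a$ on $(s,t]$. Cut $(s,t]$ at the ticks into intervals $I$. Let $b_I$ be the maximum of $b$ on $I$, and let $\Sigma$ be the sum of those $b_I$ that exceed $a_0$. Then the number of events of each sensor in $(s,t]$ is at most
$$1+2g(1+\Sigma/a)(a/a_0)^p .$$

*Proof.* On the closure of $I=(s_I,t_I]$, the sequence $\tilde B=\max\{B,Gb_I\}$ obeys
$$\tilde B(t'+T)=\max\{\tilde B(t')-\kappa\ell(t',t'+T),\ Gb_I\}.$$
It is non-increasing, and it falls by at most $B(s_I)-B(t_I)+G(b_I-a_0)$. Its total fall over all $I$ is thus at most $G(a+\Sigma)$.

Except possibly the first, each step that ends in an event lies in the closure of one $I$. Its duration $\tau$ and final error $E$ satisfy $\tau<h$ and $\tau E^p\ge c$, so $E>a_0$.

If $B\ge2Gb_I$ at the start of the step, then $\tilde B$ falls by at least $\kappa a_0$ during it. There are at most $g(a+\Sigma)/a_0$ such steps.

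Otherwise $B<2Gb_I$ throughout the step, and (4) gives $E<\tau b_I^{1+p}/c$. Together with $\tau E^p\ge c$, this yields $\tau>h(a_0/b_I)^p$. So $I$ contains at most $(b_I/a_0)^p$ such steps, and none if $b_I=a_0$. Since $p\ge1$, their total is at most $(\Sigma/a)(a/a_0)^p$. Adding the counts proves the lemma. ∎

### B. Design of the Thresholds

A large threshold saves transmissions at one sensor, but the error it allows may sustain fast motion at another. We therefore let a sensor keep a large threshold only for a limited time, and only on recent evidence.

For large $R$, let $N$ be the least integer covered by Lemma 1 with $Gc^{1/p}\Psi(N)\ge R$. Thus $N\asymp\Phi_0(R)$. Put $a_j=a_0v_j$ for $1\le j<n$ and $a_n=R/G$. Put $m_0=1$, $m_j=\lceil\mu_j\rceil$, and
$$M_{j+1}=\lceil16ng^2m_j(a_j/a_0)^p\rceil,\qquad0\le j<n.$$
Then $1\le a_0<a_1<\dots<a_n$, and Lemma 1 gives
$$M_j=O(m_j),\qquad\ln(a_1/a_0)\asymp m_1,\qquad a_j/a_{j-1}\asymp m_j\quad(j\ge2). \tag{5}$$

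Divide time into half-open *$j$-epochs* of length $m_jh$. Each sensor has its own automata $\mathcal A_1,\dots,\mathcal A_n$. An automaton that *handles* a step supplies its threshold and is updated at its end. It ignores other steps. The automaton $\mathcal A_n$ handles every step.

From $t=0$, each $\mathcal A_j$ runs through *cycles* of two phases.

1. *Draining.* If $j\ge2$, each step is also handled by $\mathcal A_{j-1}$, whose threshold is used. The phase ends when the peaks of its steps sum to at least $ga_j$. If $j=1$, a variable $\rho$ starts at $a_1$, the threshold is $\rho/2$, and each step reduces $\rho$ by $\min\{\delta,\rho/2\}/g$. The phase ends when $\rho\le a_0$.
2. *Testing.* The threshold is zero. The phase ends after $M_j$ events.

If a cycle ends in the $j$-epoch in which it began, $\mathcal A_j$ is *relaxed* until that epoch ends. It supplies the threshold $a_j$ during this time and then begins a new cycle. Otherwise the new cycle begins at once. Every threshold supplied by $\mathcal A_j$ is at most $a_j$.

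The number of sensors enters through the next lemma.

**Lemma 4.** Assume (A1) and (A2). Let $0\le j\le n$, let $J$ be a set of at most $j$ sensors, and let $s<t$ be grid times with $B(s)\le Ga_j$. Suppose that every step that meets $(s,t)$ and has a nonzero threshold belongs to a sensor in $J$ and is handled by its $\mathcal A_j$.

(a) If $j\ge1$ and $s'\ge s$ is the start of a $j$-epoch, no complete cycle of $\mathcal A_j$ at a sensor in $J$ lies in $[s',t]$.

(b) If $j<n$, every sensor has fewer than $M_{j+1}$ events in $(s,t]$.

*Proof.* We use induction on $j$. For $j=0$ all thresholds vanish, so $\Sigma=0$ and Lemma 3 gives (b). Let $j\ge1$. By (3), $B\le Ga_j$ on $[s,t]$.

(a) Suppose such cycles exist, and take one that ends first, say at sensor $i$ and time $t'$. No $\mathcal A_j$ in $J$ is relaxed on $[s',t')$, because that would require an earlier such cycle. Let $s''$ be the end of the draining phase of our cycle. We claim that $B(s'')\le Ga_{j-1}$.

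If $j\ge2$, all thresholds on $[s',s'')$ are at most $a_{j-1}$, and $\kappa\ell(s',s'')\ge Ga_j$. The claim follows from (3).

If $j=1$, then $J=\{i\}$, and $B\le G\rho$ at the start of the phase. By (3), a handled step that starts with $B\le G\rho$ ends with
$$B\le G\max\{\rho-\delta/g,\ \rho/2,\ a_0\}\le G\max\{\rho^+,a_0\},$$
where $\rho^+$ is the updated value. During any other step of sensor $i$, all thresholds vanish and $B$ does not increase. This proves the claim.

On $[s'',t')$, sensor $i$ has threshold zero. Every step there with a nonzero threshold belongs to $J\setminus\{i\}$ and to a draining phase of $\mathcal A_j$, so it is handled by $\mathcal A_{j-1}$. For $j=1$ there is no such step. By (b) for $j-1$, sensor $i$ has fewer than $M_j$ events in $(s'',t']$. Its testing phase therefore cannot have ended, a contradiction.

(b) Let $s'$ be the first start of a $j$-epoch at or after $s$. The intervals before $s'$ contribute at most $m_ja_j$ to $\Sigma$. By (a), on $[s',t]$ no $\mathcal A_j$ in $J$ is relaxed, and each takes part in at most two cycles.

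After $s'$, each $b_I>a_0$ is at most $\min\{\delta,\eta_i\}$ for some step in a draining phase of $\mathcal A_j$, and different $I$ give different steps. These minima sum to at most $2ga_j$ over one phase. Hence $\Sigma/a_j\le m_j+4ng$, and Lemma 3 bounds the number of events by
$$1+2g(1+m_j+4ng)(a_j/a_0)^p<M_{j+1}.\qquad∎$$

**Theorem 1.** Assume (A1) and (A2). There are constants $C$ and $R_0$ such that, for every $R\ge R_0$, some one-way scheme has the following properties for all $d$ and all $x(0)\in S(R)$. The origin is asymptotically stable, and the solution stays in $S(R)$ and converges to it. The inter-transmission times of each sensor are at least $R^{-p}/C$. Finally,
$$\mathcal N(t)\le C\big(\Phi_0(R)+t\big)\qquad\text{for all }t\ge0.$$

*Proof.* Run the scheme above for a *stage* of duration $H=\lceil\alpha^{-1}\ln2\rceil$. Lemma 2 gives $V\le R$ and $\gamma|x_e|\le R/2$. By (A1), $V(x(H))\le R/2$.

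We count the transmissions of one sensor in the stage. There are $HN$ ticks. Lemma 4(a), with $j=n$ and $s=s'=0$, shows that $\mathcal A_n$ is never relaxed. Every event is therefore of one of three kinds.

- It occurs while some $\mathcal A_j$ is testing. There are at most $M_j$ per cycle of $\mathcal A_j$.
- It occurs while $\mathcal A_1$ is draining. It then multiplies $\rho$ by $1-1/(2g)$, so there are $O(\ln(a_1/a_0))$ per cycle of $\mathcal A_1$.
- It occurs while $\mathcal A_j$ is draining and $\mathcal A_{j-1}$ is relaxed. Its peak is then at least $a_{j-1}$, so there are at most $1+ga_j/a_{j-1}$ per cycle of $\mathcal A_j$.

By (5), each cycle of $\mathcal A_j$ is charged $O(m_j)$ events. At most two cycles end in one $j$-epoch, so there are $O(N/m_j)$ cycles. The stage thus costs $O(N)=O(\Phi_0(R))$ transmissions.

Restart the scheme with $R/2$, $R/4$, and so on, until the radius is below $R_0$. The costs are dominated by a geometric series. Afterwards let all sensors transmit with period $T_0=1/(GL(1+R_0^p))$.

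Suppose that all sensors transmit at a time $s$ at which $V=v$, and that $\theta L(1+v^p)\le1/G$. As in Lemma 2, on $[s,s+\theta]$ we have $\gamma|x_e|\le v/4$ and
$$V\le v\max\{e^{-\alpha(t-s)},1/4\}. \tag{6}$$
With $\theta=T_0$, this proves convergence. For $v\le1$ it also applies between ticks, if $R_0$ is large, which proves Lyapunov stability. All grid periods are at least $R^{-p}/C$, because $N=O(R^p)$. ∎

## IV. A Lower Bound for Transmit-Only Sensors

### A. The Plant

Write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$. Let $u=x_s$ and $V=|y|+|z|$, and let
$$d=(d_1,d_2,d_3)\in\Delta=\mathbb R^{n-1}\times[0,1]\times[-1,1].$$
Let $\operatorname{sat}(\cdot\,;a)$ clip each component to $[-a,a]$, and put $\sigma=\min\{|d_1|,|z|^{1+p}\}$. Consider
$$\begin{aligned}
\dot y&=\operatorname{sat}(y;|z|+2|x-u|)-y+\operatorname{sat}(d_1;|z|^{1+p}),\\
\dot z&=-2z-2\sigma\operatorname{sgn}z-d_2|z|^pz+d_3\big(1000|x-u|-V\big)_+^{1+p}.
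\end{aligned}\tag{7}$$

If $1000|x_e|\le V$, the last term vanishes and $\frac{d}{dt}|y|\le-|y|+|z|+2|x_e|+\sigma$. Hence
$$\dot V\le-0.998V-\sigma-d_2|z|^{1+p},\qquad|\dot x|\le2\big(V+\sigma+d_2|z|^{1+p}\big). \tag{8}$$
So (A1) holds with $\gamma=1000$ and $\alpha=\kappa=1/4$. Assumption (A2) holds with $L=4$.

The state $z$ acts as a reserve that the sensors of $y$ cannot see. Motion of $y$ spends it, and a large error refills it. We ask only the following of a scheme.

**(A3)** For $x(0)=(0,R)$ and every Lipschitz $d$, the solution of (7) exists on $[0,1]$ and $\mathcal N(1)\le N$.

Fix a one-way scheme satisfying (A3). We may take $N$ large. Silencing each sensor after its $(N+1)$th transmission changes none of these solutions, so we may assume that each rule responds to every signal with finitely many transmissions.

A *play* is a prescribed smooth path $y^*$, applied through $d=(\dot y^*,0,1)$. Its *variation* is $\int|\dot y^*|$. All plays below last at most $1/10$. The plant *follows* the play, meaning $y=y^*$, as long as $|y^*|\le z$ and $|\dot y^*|\le z^{1+p}$. In that case
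$$\dot z\ge-2z-2|\dot y|+(1000|x_e|-2z)_+^{1+p}. \tag{9}$$

A *pulse* on $y_i$ of height $a\ge1$ and width $\theta\ge a^{-p}$ has four parts, each of duration $\theta$. The coordinate rises from $0$ to $a$, rests, falls to $0$, and rests. The ramps are smooth and monotone, with slope at most $2a/\theta$ in magnitude.

The pulse is *answered* if sensor $i$ transmits after its start and no later than its end. If it is unanswered, the held value is constant, so $|x_{i,e}|\ge a/2$ throughout one of the two rests. We choose such a rest and call it the *stale rest*.

**Lemma 5.** The following hold during a play.

(a) If the plant follows the play on $[s,t]$, with variation $\nu$ there, then $z(t)\ge0.8z(s)-2\nu$.

(b) If $y$ rests, $|y|\le z$ and $|x_e|\ge a/2$ with $a\ge1$, then $\dot z\ge160a^{1+p}$ whenever $z\le160a$. Thus $z\ge160a$ after a time $a^{-p}$.

(c) Suppose a pulse of height $a$ starts with $z\ge40a$, while the other coordinates of $y$ rest in $[-a,a]$. Then the plant follows it and $z\ge20a$ throughout. If it is unanswered, it ends with $z\ge80a$.

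*Proof.* For (a), drop the last term of (9) and use $e^{-0.2}>0.8$. For (b), (9) gives $\dot z\ge(180a)^{1+p}-320a$. For (c), the pulse is followed while $z\ge2a$, and (a) gives $z\ge28a$. If it is unanswered, (b) gives $z\ge160a$ at the end of the stale rest, and (a) gives $z\ge126a$ afterwards. ∎

### B. Forcing Transmissions

We now redefine $m_j$, $a_j$ and $h$, changing them only by bounded factors. Using Lemma 1, put
$$m_1=\lfloor\log_2v_1\rfloor,\qquad r_j=\lceil Kv_j^p\rceil,\qquad m_{j+1}=r_jm_j .$$
Then $m_j\asymp\mu_j$, and we choose the constant $K$ so that $m_n>N$. Let $C_1=8$, $C_{j+1}=6C_j+48$ and $h=1/(20C_nm_n)$. Finally let $a_j=K_jN^{1/p}v_j$. Since $h\asymp1/N$, the constants $K_1,\dots,K_n$ can be chosen in turn so that
$$h(2^{-m_1}a_1)^p\ge1,\qquad ha_j^p\ge12r_j,\qquad a_{j+1}\ge3(C_j+4)m_{j+1}a_j. \tag{10}$$

The next lemma says that $j$ sensors must make $m_j$ transmissions to prevent a reserve of $20a_j$ from doubling.

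**Lemma 6.** Let $1\le j<n$, and fix past signals of sensors $1,\dots,j$ that end at zero. There are a play on $y_1,\dots,y_j$, beginning and ending at zero, and an integer $0\le q\le m_j$ with the properties below. Both depend only on those past signals and the rules of those sensors.

(a) Sensors $1,\dots,j$ make at least $q$ transmissions during the play.

(b) Its duration is at most $C_j(q+1)h$, and its variation is at most $C_j(q+1)a_j$.

(c) If it starts with $y=0$ and $z\ge20a_j$, the plant follows it. It then ends with $z\ge40a_j$, unless $q=m_j$.

*Proof.* For $j=1$, play pulses of width $h$, starting at height $a_1/2$. Halve the height after an answered pulse and double it after an unanswered one. Stop when the next height would be $a_1$, or when $m_1$ pulses have been answered. Let $q$ be the number answered. There are at most $2q+1$ pulses, and their widths are admissible by (10). By Lemma 5(c), $z$ is at least $40$ times the next height after each pulse. This gives all three claims.

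Assume the lemma for $j$, and put $C=C_j+4$.

*Episodes.* A *round* starts with a pulse on $y_1$ of height $a_j$ and width $h$. If the pulse is unanswered, the round ends and has score $0$. If it is answered, it is followed by the play for $j$, and the round has score $1+q$, where $q$ belongs to that play.

An *episode* is a sequence of rounds. It ends as *loud* when its total score is at least $m_j$, or as *quiet* when $m_j$ of its rounds have been unanswered. By Lemma 5(c) and induction, the plant follows an episode that starts with $z\ge40a_j$, and every round starts with $z\ge40a_j$.

The score of an episode is at most $2m_j$. For any collection of rounds, let $w$ be their total score plus the number of unanswered rounds. Their duration is at most $Cwh$ and their variation is at most $Cwa_j$. For one episode, $w\le3m_j$.

The next episode is determined by the rules and past signals of sensors $1,\dots,j$. We can therefore tell in advance whether it is loud, and where its stale rests lie.

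*Loud episodes.* Start with $z\ge20a_{j+1}$. Play episodes as long as the next one is loud, and stop if $r_j$ have been played. By (10), their total variation is at most $3Cm_{j+1}a_j\le a_{j+1}$. By Lemma 5(a), every episode starts with $z\ge14a_{j+1}\ge40a_j$.

*The quiet episode.* If a quiet episode comes up before we stop, play it as the last one. In each of its unanswered rounds, insert $r_j$ *climbs* on $y_{j+1}$ into the stale rest.

A climb is a rest of duration $a_j^{-p}$, followed by pulses of heights $a=a_j,2a_j,4a_j,\dots$ and widths $a^{-p}$. It *fails* when a pulse is answered. It *succeeds* when a pulse of height at least $a_{j+1}$ is unanswered. In either case it ends with that pulse.

A climb lasts at most $9a_j^{-p}$ and has variation at most $8a_{j+1}$. The plant follows it, by Lemma 5(b) and (c). By (10), the climbs fit into the stale rest with a time $a_j^{-p}$ to spare. The round therefore still ends with $z\ge80a_j$.

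The insertions leave the signals of sensors $1,\dots,j$ unchanged, and hence also their transmissions. This is where we use that the sensors do not listen.

If a climb succeeds, complete the pulse on $y_1$ and stop. Then $z\ge64a_{j+1}-2a_j\ge40a_{j+1}$.

*Accounting.* Let $Q$ be the total score plus the number of failed climbs. At least $Q$ transmissions occur, and $Q\le3m_{j+1}$. If no climb succeeds, there are either $r_j$ loud episodes or $r_jm_j$ failed climbs, so $Q\ge m_{j+1}$. Thus $q=\min\{Q,m_{j+1}\}$ satisfies (a) and (c).

A loud episode has fewer unanswered rounds than its score. In the quiet episode, every unanswered round except possibly the last contains a failed climb. So there are at most $Q+1$ unanswered rounds. The duration is at most $2C(Q+1)h$, and the variation is at most $(2C+8)(Q+1)a_{j+1}$. Since $Q+1\le3(q+1)$, claim (b) follows. ∎

**Theorem 2.** Let $n\ge2$ and $p\ge1$. There is $c_0>0$ such that, for all large $R$, every one-way scheme for (7) that satisfies (A3) has
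$$N\ge c_0\Phi_0(R).$$

*Proof.* Suppose $R\ge20a_n=20K_n\Psi(N)$. Carry out the induction step of Lemma 6 with $j=n-1$. If $r_{n-1}$ loud episodes occur, there are at least $m_n>N$ transmissions. Otherwise we reach a quiet episode. The last sensor measures $z$, so we replace the climbs by the following construction. Write $a=a_{n-1}$.

On a stale rest, $|y|\le a\le2|x_e|$ and $d_1=0$. By (7), $y$ stays constant whatever $z$ does. With $(d_2,d_3)=(1,1)$, we claim that
$$\dot z\ge\max\{|z|,a\}^{1+p}\quad\text{if } z\le a\text{ or }x_{n,s}\le0. \tag{11}$$
There are three cases.

- For $z\le0$, we have $\dot z\ge|z|^{1+p}+(499a-|z|)_+^{1+p}$.
- For $0\le z\le a$, we have $\dot z\ge(498a)^{1+p}-3a^{1+p}$.
- For $z\ge a$ and $x_{n,s}\le0$, we have $|x_e|\ge z$, so $\dot z\ge(998z)^{1+p}-3z^{1+p}$.

Each implies (11).

Start the stale rest with $r_{n-1}$ windows of duration $5a^{-p}$. During the first fifth of a window, move $(d_2,d_3)$ linearly to $(1,1)$ if $x_{n,s}\le0$ at the start of the window, and to $(1,-1)$ otherwise. Then hold it. If sensor $n$ were silent in the window, (11) or its mirror image would make $z$ escape in a time less than
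$$\int_{\mathbb R}\max\{|z|,a\}^{-1-p}\,dz\le4a^{-p}.$$
By (A3), sensor $n$ transmits in every window.

To restore the reserve, use one more window with target $(1,1)$. By (11) it ends with $z\ge a$. Lower $d_2$ to zero over a time $a^{-p}$. This keeps $z\ge a$, because $\dot z>0$ at $z=a$. After a further time $a^{-p}$, Lemma 5(b) gives $z\ge160a$. The total time is $(5r_{n-1}+7)a^{-p}\le h$, so the episode continues as planned.

Sensor $n$ thus transmits at least $r_{n-1}m_{n-1}=m_n>N$ times. The input is Lipschitz, and the construction lasts at most $3(C_{n-1}+4)m_nh<1/10$. This contradicts (A3). Hence $R<20K_n\Psi(N)$, which gives the claim. ∎

The unknown input can be removed at the cost of one more state, if the plant may depend on the scheme. This covers designs that use only the constants in (A1) and (A2).

**Corollary 1.** Let $\Phi_0$ refer to dimension $n$. For large $R$ and every one-way scheme for $n+1$ sensors, there is an autonomous locally Lipschitz plant of dimension $n+1$ with the following properties. It satisfies (A1) and (A2) with the same $\alpha,\kappa,\gamma,L,p$ as (7). Some solution from $S(R+1)$ either does not exist on $[0,1]$ or has $\mathcal N(1)\ge c_0\Phi_0(R)$.

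*Proof.* Apply Theorem 2 to the first $n$ rules, and let $d^*$ be a Lipschitz input that produces one of the two outcomes. Add a state $\xi$ with $\dot\xi=-2\xi$ and $\xi(0)=1/2$. Replace $d$ in (7) by a Lipschitz function of $\xi$, with values in $\Delta$, that equals $d^*(t)$ at $\xi(t)$ for $t\in[0,1]$ and vanishes for $|\xi|\ge1$.

Use the Lyapunov function $V+|\xi|$. When it is at least $1000$ times the error, the last term of (7) has magnitude at most $|\xi|$. So (8) holds with $V+|\xi|$ in place of $V$, and (A2) is unaffected. ∎

The designs in [1] keep a Lyapunov function decreasing at all times. For the function $V$ of (7), this requirement alone costs a power of $R$, since $pU_{n-1}/U_n<p/(p+1)$.

**Proposition 1.** Suppose a one-way scheme for (7) satisfies (A3) and makes $V$ non-increasing along all the solutions in (A3). Then $N\ge\lfloor R^{p/(p+1)}/100\rfloor$.

*Proof.* Let $a=R^{1/(p+1)}$. We may assume $a^p\ge100$. Play $\lfloor a^p/100\rfloor$ pulses on $y_1$ of height $a$ and width $a^{-p}$, each preceded by a rest of duration $3a^{-p}$, but use $d_3=0$. Lemma 5(a) remains valid and gives $z\ge0.76R>40a$.

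Suppose a pulse is unanswered. On the preceding rest, let $d_2$ be a trapezoid of height $\lambda$ that is flat on the middle third. For $\lambda=1$ the rest ends with $z\le a$, because $z^{-p}$ grows at rate at least $p$ on that third. By continuity, some $\lambda$ gives $z=40a$. The pulse is still followed and still unanswered. Raising $d_3$ to $1$ on its stale rest now makes $V$ increase, by Lemma 5(b). Hence every pulse is answered. ∎

## V. Event-Triggering with Broadcasts from the Central Controller

We now quantify the value of listening.

**Theorem 3.** Fix $D\ge1$, and let $R$ be large.

(a) Under (A1) and (A2), some scheme with $D$ broadcasts makes the origin asymptotically stable, with $S(R)$ invariant and in the region of attraction, and has $\mathcal N(t)=O(\Phi_D(R)+t)$ for all $d$. With $\lceil\log_2R\rceil$ broadcasts, $\mathcal N(t)=O(\ln R+t)$ is attainable. The broadcasts carry no data.

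(b) Let $n\ge3$. Suppose a scheme with $D$ broadcasts for (7) satisfies (A3), and the solutions in (A3) have a common bound on $[0,1]$. Then $N\ge c_D\Phi_D(R)$, where $c_D>0$ depends only on $n$, $p$ and $D$.

*Proof.* (a) Suppose $V\le Z$ and all sensors have just transmitted. For an integer $N\ge2$, let each sensor transmit whenever $|x_{i,e}|$ reaches $Z/(\gamma N)$. Let all sensors also transmit with period $T_0$, which gives Lyapunov stability by (6).

Assumption (A1) applies while $V\ge Z/N$. So $V\le Z/N$ once a sensor has reported $\lceil\gamma N/\kappa\rceil$ changes of size $Z/(\gamma N)$, or once a time $\alpha^{-1}\ln N$ has passed. At the earlier of these instants the controller broadcasts, all sensors transmit, and $Z$ is replaced by $Z/N$.

Take $N=\lceil\Phi_D(R)\rceil$. After $D$ broadcasts and $O(N)$ non-periodic transmissions, the radius is $R/N^D\asymp\Psi(N)$. Theorem 1 completes the task at cost $O(N+t)$. For the second claim, take $N=2$ and continue until $Z\le R_0$, after which periodic transmission suffices.

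(b) Let $K'\ge20K_n$ be a large constant. Suppose that at some time $y=0$ and $z\ge100(N+1)a$, with $a\ge K'\Psi(N)$. We show that a play of duration at most $1/(10D)$ provokes a broadcast and ends with $y=0$ and $z\ge a$.

Put $\theta=1/(40D(N+1))$. By Lemma 1, $\theta a^p\ge10(N+1)$ if $K'$ is large. Plan against the rules that the sensors would follow if no further broadcast came. Play up to $N+1$ pulses on $y_1$ of height $a$ and width $\theta$, ending with the first unanswered one. Each starts with $z\ge40a$, by Lemma 5(a). Into the stale rest of the unanswered pulse, if there is one, insert $N+1$ climbs on $y_2$. Let them start at height $a$, and set the height for success above the common bound on the solutions.

Without a broadcast, this play would cause more than $N$ transmissions or violate that bound. So a broadcast occurs, and until then the plan is accurate. At that instant $z\ge20a'$, where $a'\ge a$ is the largest height of a pulse in progress. Complete the pulses in progress and start no others. The remaining variation is at most $4a'$, so $z\ge8a'$ throughout and the plant follows.

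If $R\ge(100(N+1))^DK'\Psi(N)$, repeat this until no broadcast remains. By time $1/10$ we have $y=0$ and $z\ge20K_n\Psi(N)$. The proof of Theorem 2 allows arbitrary past signals, so it applies from there and contradicts (A3). Hence $R=O(N^D\Psi(N))$. ∎

## VI. Examples

First consider the transmit-only trigger of [1] on the plant (7). Sensor $i$ transmits when $\tau_i\ge T_i$ and $|x_{i,e}|\ge w_i|x_i|$. Take $w_i\le1$. The timer in [1, Lemma 2] satisfies $T_1\le w_1/L_1$, where $L_1$ bounds the ratio of $|\dot x_1|$ to the norm of the state on $S(R)$ at zero error. For (7), $L_1$ is at least of order $R^p$.

With $d_2=d_3=0$, $z(0)=R/2$ and small $\varepsilon$, the plant can follow $y_1=\varepsilon\cos(\pi t/T_1)$ on $[0,1]$. Sensor 1 then transmits every $T_1$ time units, and so at least of order $R^p$ times.

The table lists worst-case orders of $\mathcal N(1)$ for (7). The rows marked optimal are tight up to constant factors.

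| Scheme | Quadratic growth, $p=1$ | Cubic growth, $p=2$ |
|---|---|---|
| One-way trigger of [1], at least | $R$ | $R^2$ |
| One-way with $V$ non-increasing, at least | $R^{1/2}$ | $R^{2/3}$ |
| Optimal one-way, $n=2$ | $(R\ln R)^{1/3}$ | $(R^2\ln R)^{1/4}$ |
| Optimal one-way, $n=3$ | $(R^3\ln R)^{1/8}$ | $(R^8\ln R)^{1/15}$ |
| Optimal one-way, $n=4$ | $(R^8\ln R)^{1/21}$ | $(R^{30}\ln R)^{1/56}$ |
| Optimal with one broadcast, $n=3$ | $(R^3\ln R)^{1/11}$ | $(R^8\ln R)^{1/23}$ |
| With $\lceil\log_2R\rceil$ broadcasts, at most | $\ln R$ | $\ln R$ |

As $n$ grows, the one-way exponent $pU_{n-1}/U_n$ increases to $2p/(p+2+\sqrt{p^2+4p})$. For $p=1$ the $U_j$ are the Fibonacci numbers of even index, and the limit is $(3-\sqrt5)/2$.

## VII. Conclusions

For uncertain systems satisfying (A1) and (A2), we have found the optimal worst-case number of transmissions of deterministic transmit-only sensors, up to a constant factor. It is polynomially smaller than that of the transmit-only trigger in [1], and exponentially larger than what listening sensors need. For three or more sensors, we have also found the optimum for each fixed number of broadcasts.

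These results compare the best schemes in the two architectures. They do not show that the particular parameter updates of [1] reduce traffic. The constants are large and depend on $n$, and the one-way design uses simultaneous ticks of a common clock. It remains open whether the same order is attainable with unsynchronized clocks, and whether randomized triggers can lower it.
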